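# Sharp Sample Sizes for Local Estimation of a Multivariate Density and its Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider densities on $\mathbb R^d$ which are bounded by $a$ and whose directional derivatives of an even order $m$ are bounded by $L$. For the value at a point and, if $m\ge4$, for the Laplacian, we determine the smallest sample size with which any estimator achieves a root mean squared error $\varepsilon$, up to a factor depending on $m$ only. This requires $\varepsilon$ to be below an explicit threshold, and a volume condition which holds for all large $d$ when $a$ and $L$ are fixed. The exponential growth in $d$ is governed by a perfect B-spline.

For $m=4$ we compare this benchmark with the estimators of Strähl, Ziegel and Dümbgen, allowing any of their nonnegative kernels (with mild regularity) and deterministic bandwidths. As $\varepsilon\to0$, they need at least $c\,d^{-4}1.577^d$ times too many observations for the density and $c\,d^{-4}1.680^d$ times too many for the Laplacian. We find the exact bases and show that both orders are attained. For single partial derivatives we prove an exponential loss too, but do not identify its base.

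## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$, and suppose that $f$ and some of its derivatives are to be estimated at one point. Strähl, Ziegel and Dümbgen (2018), cited as SZD below, compare four methods: local moment matching ($\mathtt M$), kernel density estimation ($\mathtt K$), local log-likelihood ($\mathtt L$) and a local Hyvärinen score ($\mathtt H$). For densities with bounded fourth derivatives they rank a refinement of ($\mathtt M$) first. Its error for derivatives of order $k$ is $O_p(n^{-(4-k)/(d+8)})$.

These exponents cannot be improved; see Stone (1980). But they say little about the amount of data needed, since a factor $2$ in the error for $f$ corresponds to a factor $2^{(d+8)/4}$ in $n$. We therefore ask for the necessary sample size itself. Suppose that $f\le a$ and that the fourth directional derivatives of $f$ are bounded by $L$. We show that the minimax sample size for estimating $f(x)$ with root mean squared error $\varepsilon$ lies between two universal multiples of

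$$
\frac{a\,d^{7}}{\varepsilon^2V_d}\left(\frac{8-3\sqrt5}{192}\cdot\frac L\varepsilon\right)^{d/4},
$$

where $V_d$ is the volume of the unit ball. This holds for small $\varepsilon$ under the volume condition (V) below. With the best kernel, the corresponding quantity for ($\mathtt M$) is, as $\varepsilon\to0$, of order

$$
\frac{a\,d^{3}}{\varepsilon^2V_d}\left(\frac1{24}\cdot\frac L\varepsilon\right)^{d/4}.
$$

The closest general theory is that of Donoho and Liu (1991) and Donoho (1994), from which we take the idea of pairing a two-point lower bound with an optimal recovery formula. They express the risk of the best linear estimator through a modulus of continuity and show that it is asymptotically within a factor $5/4$ of the minimax mean squared error. In terms of sample size, this factor leaves a gap which is exponential in $d$. Moreover, to our knowledge the modulus has not been computed for the present classes with $m\ge4$.

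Explicit optimal kernels are available when only the Taylor remainder at $x$ is restricted; see Sacks and Ylvisaker (1981) and, for multivariate local linear regression, Fan et al. (1997). For a bounded second derivative in dimension one, see Zhao (1997) and Armstrong and Kolesár (2020). In these settings, local polynomial fits with simple kernels are optimal or nearly optimal among linear methods.

Growing dimensions have been studied by McDonald (2017). He bounds global $L^p$ risks up to constant factors, which again correspond to exponential factors in $n$. Biroli and Mézard (2024) describe the fluctuations of kernel estimators when $n$ is exponential in $d$.

Our approach rests on the concentration of the volume of a ball near its boundary. A perturbation supported by a ball is hard to detect whatever it does in the interior, while radial derivatives at the boundary can be estimated at a cost which is only polynomial in $d$. This leads to a univariate extremal problem, solved by the perfect B-spline of Louboutin and Schoenberg (1971). A trace inequality of Heinävaara (2023) carries the solution to $\mathbb R^d$ without loss in the smoothness constant.

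Section 2 introduces the setting and the estimators. Section 3 contains the bounds on sample sizes and a discussion. Proofs are given in Appendix A.

## 2 Local Estimation of $f$ and its Derivatives

### 2.1 Preliminaries

Throughout, $m\ge2$ is an even integer, and the point of interest is the origin. The letters $c,C$ denote positive constants which depend on $m$ only and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$. For $g\in\mathcal C^m(\mathbb R^d)$ let

$$
D^kg(y;v):=\frac{d^k}{dt^k}\Big|_{t=0}g(y+tv),\qquad |g|_m:=\sup_{y\in\mathbb R^d,\ \|v\|=1}|D^mg(y;v)|,
$$

where $\|\cdot\|$ is the Euclidean norm. The norm of $L^2(\mathbb R^d)$ is $\|\cdot\|_2$. We fix a function $\chi\in\mathcal C^\infty(\mathbb R)$ with values in $[0,1]$ which equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

**The class of densities.** For $a,L>0$, let $\mathcal F$ be the set of probability densities $f\in\mathcal C^m(\mathbb R^d)$ with $f\le a$ and $|f|_m\le L$. Its natural length scale is $\Lambda:=(a/L)^{1/m}$.

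Fix $A_m>1$ so large that there is an even $\psi\in\mathcal C^\infty(\mathbb R)$ with $1_{[-1,1]}\le\psi\le1_{[-A_m,A_m]}$ and $|\psi^{(m)}|\le1$. We assume that

$$
a\,V_d\,(A_m\Lambda)^d\le1. \tag{V}
$$

This leaves enough probability mass for $f$ to be of order $a$ near the origin. Since $V_d^{1/d}\to0$, condition (V) holds for fixed $a,L$ and all large $d$.

**The targets.** Let $U$ be uniformly distributed on the unit sphere. For even $k$ with $0\le k<m$ put

$$
\theta_k(f):=\mathbb E\,D^kf(0;U).
$$

Thus $\theta_0(f)=f(0)$, and $\theta_2(f)=\triangle f(0)/d$ is the average eigenvalue of the Hessian matrix. We also consider the partial derivatives $\partial_1f(0)$ and $\partial_1^2f(0)$. For any such functional $\theta$, the minimax error and the minimax sample size are

$$
\mathcal R_n(\theta):=\inf_{\hat\theta}\sup_{f\in\mathcal F}\bigl(\mathbb E_f(\hat\theta-\theta(f))^2\bigr)^{1/2},\qquad N(\theta,\varepsilon):=\min\{n:\mathcal R_n(\theta)\le\varepsilon\}.
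$$

The infimum is over all estimators. Our bounds are stated in terms of

$$
\Psi_k(\varepsilon,\kappa):=\frac a{\varepsilon^2V_d}\Bigl(\frac{\kappa L}\varepsilon\Bigr)^{(d+2k)/(m-k)}=\frac a{\kappa^2L^2V_d\,\rho^{d+2m}},\qquad\text{where }\varepsilon=\kappa L\rho^{m-k}. \tag{1}
$$

### 2.2 The Perfect B-Spline

Let $t_j:=\cos(j\pi/(m+1))$ for $1\le j\le m$. Let $\sigma:[-1,1]\to\{-1,1\}$ equal $1$ on $(t_1,1]$ and change sign exactly at the points $t_j$. Then $\sigma$ is even almost everywhere, and it satisfies the classical relations

$$
\int_{-1}^1s^i\sigma(s)\,ds=0\qquad\text{for }0\le i<m. \tag{2}
$$

Indeed, $\sigma(\cos t)=\operatorname{sign}\sin((m+1)t)$ on $(0,\pi)$ has a sine series whose frequencies are multiples of $m+1$, whereas $\cos^it\,\sin t$ is a sine polynomial of degree at most $m$.

The perfect B-spline is

$$
B(t):=\int_t^1\frac{(s-t)^{m-1}}{(m-1)!}\,\sigma(s)\,ds\quad\text{for }|t|\le1,\qquad B(t):=0\quad\text{otherwise}.
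$$

By (2), it is an even function in $\mathcal C^{m-1}(\mathbb R)$ with $|B^{(m)}|\le1$ almost everywhere. For even $k<m$ we define

$$
\kappa_{m,k}:=|B^{(k)}(0)|=\frac1{(m-k)!}\Bigl|1+2\sum_{j=1}^{m/2}(-1)^jt_j^{m-k}\Bigr|.
$$

In particular,

$$
\kappa_{2,0}=\frac14,\qquad \kappa_{4,0}=\frac{8-3\sqrt5}{192}=0.006728\ldots,\qquad \kappa_{4,2}=\frac{\sqrt5-2}4=0.05901\ldots
$$

### 2.3 Estimation on a Thin Shell

Fix an even $k<m$. Subtract from $s^{m-1-k}/(m-1-k)!$ the even polynomial of degree at most $m-2$ which interpolates it at $t_1,\dots,t_{m/2}$, and call the difference $q(s)$. Put

$$
Q(s):=q(s)\,\chi(d(s-1)),\qquad G^{\mathtt S}(z):=-\frac{Q^{(m)}(\|z\|)}{d\,V_d\,\|z\|^{d-1}}.
$$

Since $q$ has degree less than $m$, the kernel $G^{\mathtt S}$ vanishes outside the shell $\{1\le\|z\|\le1+1/d\}$. The shell estimator with radius $r>0$ is

$$
\hat\theta^{\mathtt S}_{n,r}:=\frac1{nr^{d+k}}\sum_{i=1}^nG^{\mathtt S}(X_i/r).
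$$

It ignores all observations within distance $r$ of the point of interest.

**Lemma 2.1.** *We have $0<\kappa_{m,k}\le1$. For all $f\in\mathcal F$ and $r>0$,*

$$
\bigl|\mathbb E_f\hat\theta^{\mathtt S}_{n,r}-\theta_k(f)\bigr|\le\kappa_{m,k}\Bigl(1+\frac Cd\Bigr)Lr^{m-k},\qquad \operatorname{Var}_f\bigl(\hat\theta^{\mathtt S}_{n,r}\bigr)\le\frac{C\,a\,d^{2m-2}}{nV_d\,r^{d+2k}}.
$$

### 2.4 The Four Paradigms

The estimators of SZD use a bandwidth $h$ and a bounded probability density $K$ with finite moments of all orders. The kernel $K$ is invariant under sign changes and permutations of the coordinates, and its covariance matrix is $I_d$.

For ($\mathtt L$) we assume, as they do, that $\int K(z)e^{\delta\|z\|^2}dz<\infty$ for some $\delta>0$. For ($\mathtt H$) and ($\mathtt K$) we assume that $K\in\mathcal C^1$ and $K\in\mathcal C^2$, respectively, and that the partial derivatives up to that order are bounded and have finite absolute moments of all orders.

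The estimators ($\mathtt M$) and ($\mathtt K$) of a functional of order $k$ have the form $(nh^{d+k})^{-1}\sum_iG(X_i/h)$. With $\eta:=d^{-1}\int K(z)(\|z\|^2-d)^2dz$, Section 2.2 of SZD gives the following kernels for ($\mathtt M$):

$$
G(z)=K(z)\Bigl(1-\frac{\|z\|^2-d}\eta\Bigr)\ \text{ for }\theta_0,\qquad G(z)=\frac2{d\eta}K(z)(\|z\|^2-d)\ \text{ for }\theta_2. \tag{3}
$$

For ($\mathtt K$) and $\theta_2$ one has $G=\triangle K/d$. For spherically symmetric $K$, the refined estimator ($\mathtt M$) of $\partial_1f(0)$ has

$$
G(z)=K(z)\,z_1\,(a_K-b_K\|z\|^2). \tag{4}
$$

Here $a_K,b_K>0$ are determined by $\int G(z)z_1\,dz=1$ and $\int G(z)z_1\|z\|^2dz=0$.

The paradigms ($\mathtt L$) and ($\mathtt H$) fit a quadratic function to $\ell=\log f$; the formulae are recalled in Appendix A.3. We convert their output into $\widehat{D^2f}:=\hat f\,(\widehat{D^2\ell}+\widehat{D\ell}\,\widehat{D\ell}^\top)$. For ($\mathtt L$) we take $\hat f:=\exp(\hat\ell)$. Since ($\mathtt H$) provides no level, we use the kernel density estimator as $\hat f$ in that case. Where an estimator is undefined, it may be given any value.

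## 3 Sample Sizes

### 3.1 The Density and its Laplacian

**Theorem 3.1** (Minimax sample size). *Let $m$ and $k$ be even with $0\le k<m$, let $d\ge1$, and assume (V). If $0<\varepsilon\le\kappa_{m,k}L(\Lambda/4)^{m-k}$, then*

$$
N(\theta_k,\varepsilon)\asymp d^{2m-1}\,\Psi_k(\varepsilon,\kappa_{m,k}).
$$

*The upper bound is attained by a shell estimator.*

**Remark.** The implied constants do not depend on $d$, $a$, $L$ or $\varepsilon$. In particular, nonlinear estimators save at most a bounded factor in sample size over linear ones, uniformly in the dimension.

**Rates of convergence.** Put

$$
r_n:=\Bigl(\frac{a\,d^{2m-1}}{nL^2V_d}\Bigr)^{1/(d+2m)}.
$$

By (1), the theorem says that $N(\theta_k,\varepsilon)\asymp n(r_n/\rho)^{d+2m}$. Take $\rho=r_ne^{\pm C/(d+2m)}$ and recall that $\mathcal R_n$ is nonincreasing in $n$. Under (V) and for $r_n\le c\Lambda$, this yields

$$
e^{-C/d}\le\frac{\mathcal R_n(\theta_k)}{\kappa_{m,k}\,L\,r_n^{m-k}}\le e^{C/d}.
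$$

So $\kappa_{m,k}$ is the exact minimax constant as $d\to\infty$.

### 3.2 Partial Derivatives

For single partial derivatives we locate the corresponding constant within a factor $2$.

**Theorem 3.2** (Partial derivatives). *Let $m=4$ and $k\in\{1,2\}$, and assume (V). Put*

$$
\kappa_1^-=0.013,\qquad\kappa_1^+=0.026,\qquad\kappa_2^-=0.059,\qquad\kappa_2^+=0.095.
$$

*If $0<\varepsilon\le\kappa_k^-L(\Lambda/4)^{4-k}$, then*

$$
c\,d^7\,\Psi_k(\varepsilon,\kappa_k^-)\le N\bigl(\partial_1^kf(0),\varepsilon\bigr)\le C\,d^7\,\Psi_k(\varepsilon,\kappa_k^+).
$$

### 3.3 The Four Paradigms

From now on let $m=4$, and put

$$
\tau_0:=\frac1{24},\qquad\tau_1:=\frac7{96\sqrt2}=0.0515\ldots,\qquad\tau_2:=\frac16.
$$

We consider the following combinations of a target and an estimator. The last column is used in Corollary 3.4.

| Target $\theta$ | $k$ | Estimators | Base $\gamma$ |
|---|---|---|---|
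| $f(0)$ | 0 | ($\mathtt M$), ($\mathtt L$) | $\bigl(8/(8-3\sqrt5)\bigr)^{1/4}=1.577\ldots$ |
| $\triangle f(0)/d$ | 2 | ($\mathtt M$), ($\mathtt K$), ($\mathtt L$), ($\mathtt H$) | $\bigl(2(2+\sqrt5)/3\bigr)^{1/2}=1.680\ldots$ |
| $\partial_1f(0)$ | 1 | refined ($\mathtt M$), $K$ spherically symmetric | $1.25$ |
| $\partial_1^2f(0)$ | 2 | ($\mathtt M$), ($\mathtt K$), ($\mathtt L$), ($\mathtt H$) | $1.32$ |

The estimator ($\mathtt K$) of $f(0)$ and the unrefined gradient estimators analyzed by SZD are omitted. They have a bias of order $h^2$ and miss even the optimal exponent of $n$.

**Theorem 3.3** (Limits of the four paradigms). *Let $m=4$, and assume (V).*

**(a)** *Fix $d$, a combination from the table and a kernel $K$ as in Section 2.4. Let $h=h_n$ be deterministic with $h\to0$ and $nh^d\to\infty$. If the root mean squared error is at most $\varepsilon_n$ for every $f\in\mathcal F$, then*

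$$
\liminf_{n\to\infty}\frac n{\Psi_k(\varepsilon_n,\tau_k)}\ge c\,d^3,
$$

*where $c>0$ is universal.*

**(b)** *Let $k\in\{0,2\}$ and $\varepsilon>0$, and let $K$ be uniform on the ball of radius $\sqrt{d+2}$. With a suitable bandwidth, the estimator ($\mathtt M$) of $\theta_k$ has root mean squared error at most $\varepsilon$ on $\mathcal F$ whenever $n\ge C\,d^3\,\Psi_k(\varepsilon,\tau_k)$.*

Since $\Psi_k(\varepsilon,\tau)/\Psi_k(\varepsilon,\kappa)=(\tau/\kappa)^{(d+2k)/(4-k)}$, the upper bounds in Theorems 3.1 and 3.2 give the following comparison.

**Corollary 3.4.** *In the setting of Theorem 3.3 (a), suppose that $\varepsilon_n\to0$. Then*

$$
\liminf_{n\to\infty}\frac n{N(\theta,\varepsilon_n)}\ge c\,d^{-4}\gamma^d.
$$

*For $f(0)$ and $\triangle f(0)/d$, this order is attained by ($\mathtt M$) with the uniform kernel.*

**The Gaussian kernel.** For the standard Gaussian kernel and the targets $\theta_0,\theta_2$, the lower bounds in Theorem 3.3 (a) and Corollary 3.4 hold with an additional factor $d^{-1/2}(e/2)^{d/2}$; see Appendix A.3. The bases then become $1.839\ldots$ and $1.959\ldots$

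### 3.4 Conclusions

The refined moment matching estimators have optimal exponents, but in high dimensions they need exponentially many times the minimax sample size. No choice of a nonnegative kernel repairs this. For the density and the Laplacian, neither does passing to one of the scoring rules. The proof traces the loss to a sign property which the equivalent kernels inherit from $K\ge0$. For these two targets the shell estimator removes the loss, and only a bounded factor can be gained beyond it.

These statements concern the worst case over a class with known $a$ and $L$, with smoothness measured along Euclidean unit vectors. Because of the factor $c\,d^{-4}$, Corollary 3.4 gives no information for small $d$. We have not determined the exact bases for $\partial_1f(0)$ and $\partial_1^2f(0)$, nor the sample size for the whole gradient or Hessian matrix in a vector or matrix norm.

## References

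- Armstrong, T. B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quant. Econ.* 11, 1–39.
- Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19, 668–701.
- Fan, J., Gasser, T., Gijbels, I., Brockmann, M. and Engel, J. (1997). Local polynomial regression: optimal kernels and asymptotic minimax efficiency. *Ann. Inst. Statist. Math.* 49, 79–99.
- Heinävaara, O. (2023). Tracial joint spectral measures. arXiv:2310.03227.
- McDonald, D. J. (2017). Minimax density estimation for growing dimension. *AISTATS 2017*, arXiv:1702.08895.
- Sacks, J. and Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* 9, 334–346.
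- Schoenberg, I. J. (1971). The perfect B-splines and a time-optimal control problem. *Israel J. Math.* 10, 261–274.
- Stechkin, S. B. (1967). Best approximation of linear operators. *Math. Notes* 1, 91–99.
- Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1348–1360.
- Strähl, C., Ziegel, J. F. and Dümbgen, L. (2018). Local estimation of a multivariate density and its derivatives. arXiv:1812.09322.
- Zhao, L. H. (1997). Minimax linear estimation in a white noise problem. *Ann. Statist.* 25, 745–755.

## A Appendix: Proofs and Auxiliary Results

We use two elementary facts repeatedly. A factor between $e^{-C/d}$ and $e^{C/d}$ stays between two constants when raised to a power of order $d$. Further, for integers $j\ge0$,

$$
\int_{\|z\|\le1}(1-\|z\|)^j\,dz=\frac{j!\,V_d}{(d+1)\cdots(d+j)}\le\frac{j!\,V_d}{d^j}. \tag{5}
$$

The densities needed for the lower bounds are constructed in Section A.4.

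### A.1 Estimation on a Thin Shell

**Proof of Lemma 2.1.** The polynomial $q$ is nonzero and has at most $m/2+1$ monomials. By Descartes' rule of signs, it has at most $m/2$ positive zeros, counted with multiplicity. Hence $t_1,\dots,t_{m/2}$ are its only positive zeros, and they are simple. Thus $q\sigma$ has constant sign on $(0,1)$.

By (2) and symmetry, $\sigma$ is orthogonal on $(0,1)$ to the even part of $q$. Consequently,

$$
0<\int_0^1|q|=\Bigl|\int_0^1q\sigma\Bigr|=\Bigl|\int_0^1\frac{s^{m-1-k}}{(m-1-k)!}\sigma(s)\,ds\Bigr|=\kappa_{m,k}\le1.
$$

It follows that $\int_0^\infty|Q|\le\kappa_{m,k}(1+C/d)$.

The function $\bar f(s):=\mathbb Ef(rsU)$ is even, with $\bar f^{(k)}(0)=r^k\theta_k(f)$ and $|\bar f^{(m)}|\le Lr^m$. Integration by parts yields

$$
\int_0^\infty\bigl(Q^{(m)}\bar f-Q\bar f^{(m)}\bigr)=-\sum_{i=0}^{m-1}(-1)^iq^{(m-1-i)}(0)\,\bar f^{(i)}(0)=-\bar f^{(k)}(0).
$$

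Indeed, $\bar f^{(i)}(0)=0$ for odd $i$, while $q^{(m-1-i)}(0)=1\{i=k\}$ for even $i$. Using polar coordinates, we obtain

$$
\mathbb E_f\hat\theta^{\mathtt S}_{n,r}=-r^{-k}\int_0^\infty Q^{(m)}\bar f=\theta_k(f)-r^{-k}\int_0^\infty Q\bar f^{(m)}.
$$

This gives the bound on the bias.

Finally, $|Q^{(m)}|\le Cd^m$ on $[1,1+1/d]$, so

$$
\|G^{\mathtt S}\|_2^2=\int_1^{1+1/d}\frac{Q^{(m)}(s)^2}{d\,V_d\,s^{d-1}}\,ds\le\frac{Cd^{2m-2}}{V_d}.
$$

The variance is at most $a\|G^{\mathtt S}\|_2^2/(nr^{d+2k})$. ∎

### A.2 Minimax Sample Sizes

**Proof of Theorem 3.1.** Write $\kappa=\kappa_{m,k}$ and $\varepsilon=\kappa L\rho^{m-k}$, so that $\rho\le\Lambda/4$.

*Upper bound.* With the constant $C$ from the bias bound in Lemma 2.1, define $r$ by

$$
(1+C/d)\,r^{m-k}=\bigl(1-1/(2d)\bigr)\rho^{m-k}.
$$

The squared bias is then at most $\varepsilon^2(1-1/(2d))$, and $r^{d+2k}\ge c\rho^{d+2k}$. Hence the variance is at most $\varepsilon^2/(2d)$ once $n\ge Cd^{2m-1}\Psi_k(\varepsilon,\kappa)$. Rounding up to an integer is harmless, because (V) implies

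$$
\Psi_k(\varepsilon,\kappa)=\frac{(\Lambda/\rho)^{d+2m}}{\kappa^2\,aV_d\Lambda^d}\ge1.
$$

*Lower bound.* Convolve $B$ with an even smooth probability density supported by $[-\delta,\delta]$, call the result $B_\delta$, and put $b(s):=(1+\delta)^{-m}B_\delta((1+\delta)s)$. Then $b$ is even, smooth and supported by $[-1,1]$, and $|b^{(m)}|\le1$. Taylor's formula at $s=1$ gives

$$
|b(s)|\le(1-|s|)_+^m/m!.
$$

As $\delta\to0$, $b^{(k)}$ converges uniformly to $B^{(k)}$. We fix $\delta$ such that $|b^{(k)}(0)|\ge\kappa/(1+1/d)$.

Define $r$ by $r^{m-k}=(1+1/d)^2\rho^{m-k}$. Since $m-k\ge2$, we have $r\le(1+1/d)\rho\le\Lambda/2$. Put

$$
g(z):=Lr^m\,b(\|z\|/r).
$$

Then $|g|_m\le L$ by Lemma A.2, and $|g|\le L\Lambda^m/m!\le a/2$. So the densities $f_\pm:=f_{\pm g}$ of Lemma A.3 belong to $\mathcal F$. They satisfy

$$
t:=\tfrac12|\theta_k(f_+)-\theta_k(f_-)|=Lr^{m-k}|b^{(k)}(0)|\ge(1+1/d)\,\varepsilon.
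$$

Wherever $f_+\ne f_-$, we have $f_++f_-=a$. Hence (5) gives

$$
H^2:=\int\bigl(\sqrt{f_+}-\sqrt{f_-}\bigr)^2\le\frac8a\int g^2\le\frac{CL^2V_d\,\rho^{d+2m}}{a\,d^{2m}}.
$$

Let $p_\pm$ be the corresponding joint densities of the sample. Minimizing the average of the two mean squared errors pointwise shows that

$$
\mathcal R_n(\theta_k)^2\ge t^2\int\frac{2p_+p_-}{p_++p_-}=t^2\Bigl(1-\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\Bigr)\ge t^2(1-nH^2).
$$

In the last step we used $(p_+-p_-)^2\le2(p_++p_-)(\sqrt{p_+}-\sqrt{p_-})^2$ and subadditivity of the squared Hellinger distance over products.

Thus $\mathcal R_n(\theta_k)\le\varepsilon$ forces $nH^2\ge1-(1+1/d)^{-2}\ge1/(2d)$. By (1), this means $n\ge c\,d^{2m-1}\Psi_k(\varepsilon,\kappa)$. ∎

**Proof of Theorem 3.2.** *Lower bound.* For $|s|\le t_2=0.309\ldots$ we have

$$
B(s)=\kappa_{4,0}-\kappa_{4,2}\,s^2/2+s^4/24.
$$

So $|B^{(k)}(s_k)|>\kappa_k^-$ for $s_1=0.3$ and $s_2=0$. Repeat the previous proof with $\kappa=\kappa_k^-$, with $b^{(k)}(s_k)$ in place of $b^{(k)}(0)$, and with

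$$
g(z):=Lr^4\,b(\|z/r+s_ke_1\|).
$$

This function is supported by the ball of radius $2r\le\Lambda$, and $\partial_1^kg(0)=Lr^{4-k}b^{(k)}(s_k)$. Nothing else changes.

*Upper bound.* We apply finite differences to estimates of $f$, as in the classical problem of Stechkin (1967). Write $\varepsilon=\kappa_k^+L\rho^{4-k}$ and $\varepsilon_0:=\kappa_{4,0}L\rho^4$. Then $\rho\le\Lambda/4$, and $\Psi_0(\varepsilon_0,\kappa_{4,0})\asymp\Psi_k(\varepsilon,\kappa_k^+)$ by (1).

The class $\mathcal F$ is translation invariant. So for $n\ge Cd^7\Psi_k(\varepsilon,\kappa_k^+)$, each value $\phi(s):=f(se_1)$ has a shell estimator with root mean squared error at most $\varepsilon_0$.

By Taylor's formula,

$$
\frac{27(\phi(t)-\phi(-t))-(\phi(3t)-\phi(-3t))}{48t}-\phi'(0)=\int_0^{3t}\frac{27(t-s)_+^3-(3t-s)^3}{288\,t}\bigl(\phi^{(4)}(s)-\phi^{(4)}(-s)\bigr)ds.
$$

The fraction in the integrand is nonpositive, so the right side is at most $3Lt^3/32$ in absolute value. Insert the four estimators into the difference quotient and take $t=2\rho/5$. By Minkowski's inequality, the root mean squared error is at most

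$$
\frac{3Lt^3}{32}+\frac{7\varepsilon_0}{6t}\le0.026\,L\rho^3.
$$

For $k=2$, use $(\phi(t)-2\phi(0)+\phi(-t))/t^2$ with $t=3\rho/4$. The error is then at most $Lt^2/12+4\varepsilon_0/t^2\le0.095\,L\rho^2$. ∎

### A.3 The Four Paradigms

We use the following test functions, which are positively homogeneous of degree four. For $k\in\{0,2\}$ let $g_k(z):=\|z\|^4/24$. For $k=1$, write $z=(z_1,z')$ and $u(s):=s^3|s|/24$, and let

$$
g_1(z):=\frac7{16}\Bigl(u\bigl(z_1/\sqrt2+\|z'\|\bigr)+u\bigl(z_1/\sqrt2-\|z'\|\bigr)\Bigr).
$$

The main step is an inequality between the bias and the variance of a kernel.

**Lemma A.1.** *Let $G$ be one of the kernels in (3) or (4), with the corresponding $k$. For $k=2$ we also allow $G=\triangle K/d$ and $G=-\operatorname{div}(zK)/d$. If $R>0$ and $|\int Gg_k|\le\tau_kR^{4-k}$, then*

$$
\|G\|_2^2\ge\frac{c\,d^2}{V_dR^{d+2k}}.
$$

*In particular, $\int Gg_k\ne0$.*

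**Proof.** Suppose that a function $\nu$ has integral zero, is nonnegative for $\|z\|<r_0$ and nonpositive for $\|z\|>r_0$. Then

$$
\int\nu(z)\,w(\|z\|)\,dz\le0\qquad\text{for nondecreasing }w, \tag{6}
$$

as one sees by subtracting $w(r_0)$ from $w$. Abbreviate $s=\|z\|^2$.

*Cases $k=0$ and $k=2$.* Put $\mu:=\int Gs^2=24\int Gg_k$ and $t:=R^2(1+1/d)$. By (5),

$$
\|(t-s)_+^2\|_2^2\le C\,V_d\,R^{d+8}d^{-4}. \tag{7}
$$

For $k=0$ we have $\int G=1$, $\int Gs=0$ and $|\mu|\le R^4$. Since $(s-t)_+^2/s$ is nondecreasing in $s$, inequality (6) with $\nu=Gs$ shows that $\int G\,(s-t)_+^2\le0$. Therefore

$$
\int G\,(t-s)_+^2\ge\int G\,(s-t)^2=t^2+\mu\ge R^4/d.
$$

For $k=2$, all three kernels satisfy $\int G=0$ and $\int Gs=2$, and we have $|\mu|\le4R^2$. Moreover, $\int G\,(s-t)_+^2\ge0$. For the kernel in (3) this is (6) with $\nu=-G$. For the other two it follows by partial integration, because $K\ge0$ and the function $(s-t)_+^2$ has a nonnegative Laplacian and a nonnegative radial derivative. Therefore

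$$
-\int G\,(t-s)_+^2\ge-\int G\,(s-t)^2=4t-\mu\ge4R^2/d.
$$

In both cases, the claim follows from (7) and the Cauchy–Schwarz inequality.

*Case $k=1$.* For $x,y\ge0$,

$$
u(x+y)+u(x-y)\ge\frac{(x+y)^4-(x-y)^4}{24}\ge\frac{xy^3}3.
$$

Since $g_1$ is odd in $z_1$, this gives $z_1g_1(z)\ge2\tau_1z_1^2\|z'\|^3$. Apply Jensen's inequality under the probability weight $dU_1^2$, using $d\,\mathbb EU_1^4=3/(d+2)$. We obtain

$$
\omega:=d\,\mathbb E\bigl(U_1g_1(U)\bigr)\ge2\tau_1\Bigl(\frac{d-1}{d+2}\Bigr)^{3/2}.
$$

For $d=1$, $\omega=g_1(1)$ is positive too. Hence $\omega\ge2\tau_1e^{-C_1/d}$ for all $d$, with a universal constant $C_1$.

Put $\mu:=\int Gz_1\|z\|^3$. Spherical symmetry of $K$ and homogeneity of $g_1$ yield $\int Gg_1=\omega\mu$, whence $2|\mu|\le R^3e^{C_1/d}$. Define $T>0$ and $p$ by

$$
T^3:=R^3e^{C_1/d}(1+1/d),\qquad p(r):=(T-r)^2(T+2r)=T^3-3Tr^2+2r^3.
$$

Then

$$
\int Gz_1\,p(\|z\|)=T^3+2\mu\ge R^3/d.
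$$

The function $1\{r>T\}\,p(r)/r^2$ is nondecreasing. By (6) with $\nu=Gz_1s$, the region $\{\|z\|>T\}$ makes a nonpositive contribution to the last integral. The Cauchy–Schwarz inequality and (5) now give

$$
R^6d^{-2}\le\|G\|_2^2\int_{\|z\|\le T}z_1^2\,p(\|z\|)^2dz\le C\,\|G\|_2^2\,V_d\,R^{d+8}d^{-4}.
$$

This is the claimed inequality.

Finally, if $\int Gg_k$ were zero, the inequality would hold for all $R>0$, contradicting $\|G\|_2<\infty$. ∎

**Proof of Theorem 3.3 (a).** Put $L':=Ld/(d+1)$, and let $f_*$ be the density from Lemma A.4. It equals $a/2+L'g_k$ near the origin.

For $k\in\{0,2\}$, $f_*$ belongs to $\mathcal F$. For $k=1$ the estimator is linear with a locally bounded kernel, so for fixed $n$ its mean squared error converges along the approximating sequence in Lemma A.4. In all cases, the mean squared error at $f_*$ is at most $\varepsilon_n^2$. We work under $f_*$ from now on.

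*Step 1: Linear expansions.* Each estimator is a function of a statistic

$$
S_n=\frac1{nh^d}\sum_{i=1}^n\Gamma(X_i/h),
$$

where $\Gamma$ is vector-valued and square integrable, with finite absolute moments of all orders. Put $S_0:=(a/2)\int\Gamma$. The function $(f_*(y)-a/2)/\|y\|^4$ is bounded. Dominated convergence and Lindeberg's theorem therefore yield

$$
\mathbb ES_n=S_0+h^4L'\int\Gamma g_k+o(h^4),\qquad(nh^d)^{1/2}(S_n-\mathbb ES_n)\to_d\mathcal N\Bigl(0,\frac a2\int\Gamma\Gamma^\top\Bigr).
$$

We claim that $h^k\hat\theta=\Phi(S_n)$ for $S_n$ near $S_0$, where $\Phi$ is a fixed function, differentiable at $S_0$, with $\Phi(S_0)=1\{k=0\}\,a/2=h^k\theta(f_*)$. We call $G:=D\Phi(S_0)\Gamma$ the equivalent kernel. For ($\mathtt M$) and ($\mathtt K$) the claim is clear, and $G$ is the kernel of the estimator itself.

For ($\mathtt L$), take $\Gamma=K\cdot(1,z,zz^\top)$. By Section 3.4 of SZD, $(\hat\ell,h\widehat{D\ell},h^2\widehat{D^2\ell})=F^{-1}(S_n)$, where

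$$
F(\alpha,v,A):=\int\Gamma(z)\exp\bigl(\alpha+v^\top z+z^\top Az/2\bigr)dz.
$$

At $(\log(a/2),0,0)$ this smooth map has value $S_0$ and the invertible derivative $(a/2)J$, where $J^{-1}S_n$ is the scaled triple of moment matching estimators. At the same point, the map $(\alpha,v,A)\mapsto e^\alpha(1,v,A+vv^\top)$ has derivative $a/2$ times the identity. Thus ($\mathtt L$) and ($\mathtt M$) have the same equivalent kernels.

For ($\mathtt H$), take $\Gamma=(K,\,Kz,\,Kzz^\top,\,DK,\,DK\,z^\top)$. Write the first component of $S_n$ as $\hat f$, and the remaining ones, divided by $\hat f$, as $\hat\mu$, $\hat\Sigma+\hat\mu\hat\mu^\top$, $\hat q$ and $\hat Q$. By Section 2.5 of SZD, $A=h^2\widehat{D^2\ell}$ is the symmetric solution of

$$
\hat\Sigma A+A\hat\Sigma=W+W^\top,\qquad W:=-I_d-\hat Q+\hat\mu\hat q^\top,
$$

and $h\widehat{D\ell}=-A\hat\mu-\hat q$. At $S_0$ we have $\hat\mu=\hat q=0$, $\hat\Sigma=I_d$ and $\hat Q=-I_d$, so $W=A=0$. To first order, $h^2\widehat{D^2f}$ is therefore the symmetric part of $-\hat f(I_d+\hat Q)$. For $\theta_2$ this gives $G=-\operatorname{div}(zK)/d$.

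So Lemma A.1 covers all combinations in the first three rows of the table. For the last row, let $G_j$ be the equivalent kernel of the $j$-th diagonal entry of $\widehat{D^2f}$. These kernels differ only by permutations of the coordinates, and their average $\bar G$ is the equivalent kernel for $\theta_2$. Hence $\int G_1g_2=\int\bar Gg_2$ and $\|G_1\|_2\ge\|\bar G\|_2$. The conclusion of Lemma A.1 thus holds for $G=G_1$ as well.

*Step 2: The mean squared error.* Define $R>0$ by $|\int Gg_k|=\tau_kR^{4-k}$, and put

$$
v_n:=\bigl(\tau_kL'(hR)^{4-k}\bigr)^2+\frac{a\|G\|_2^2}{2nh^{d+2k}}.
$$

By Step 1 and the delta method, every subsequence has a further subsequence along which $(\hat\theta-\theta(f_*))/\sqrt{v_n}$ converges in distribution to a possibly degenerate Gaussian variable with second moment one. Fatou's lemma gives $\liminf_n\varepsilon_n^2/v_n\ge1$. Hence, for large $n$,

$$
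v_n\le\bar\varepsilon^2,\qquad\text{where }\bar\varepsilon:=(1+1/d)\,\varepsilon_n.
$$

*Step 3: Eliminating the bandwidth.* Define $\rho$ by $\bar\varepsilon=\tau_kL'\rho^{4-k}$, and put

$$
x:=(hR/\rho)^{8-2k},\qquad p:=\frac{d+2k}{8-2k}\ge\frac d8.
$$

The first summand of $v_n$ equals $x\bar\varepsilon^2$. So $v_n\le\bar\varepsilon^2$ implies that $x<1$ and

$$
n\ge\frac{a\,\|G\|_2^2\,R^{d+2k}}{2\,\bar\varepsilon^2\rho^{d+2k}\,x^p(1-x)}.
$$

Now $x^p(1-x)\le1/(p+1)\le8/d$. Moreover, replacing $\bar\varepsilon$ and $L'$ by $\varepsilon_n$ and $L$ costs only a bounded factor. Thus

$$
n\ge c\,d\,\bigl(\|G\|_2^2\,V_d\,R^{d+2k}\bigr)\,\Psi_k(\varepsilon_n,\tau_k). \tag{8}
$$

By Lemma A.1, the term in parentheses is at least $cd^2$. ∎

**Proof of Theorem 3.3 (b).** Let $G$ be given by (3), and put $\bar f(s):=\mathbb Ef(hsU)$ and $\mu:=\int G\|z\|^4$. The kernel $G$ is radial and $\bar f$ is even. By Taylor's formula, the bias equals

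$$
h^{-k}\int_0^\infty P(t)\,\bar f^{(4)}(t)\,dt,\qquad P(t):=\frac16\int G(z)(\|z\|-t)_+^3\,dz.
$$

Apply (6) with $\nu=G\|z\|^2$ if $k=0$, and with $\nu=-G$ if $k=2$. This shows that $P$ has constant sign. Since $\int_0^\infty P=\mu/24$, the absolute bias is at most $Lh^{4-k}|\mu|/24$.

For the uniform kernel, $\int K\|z\|^{2j}=(d+2)^jd/(d+2j)$, and $\eta=4/(d+4)$. With $V:=V_d(d+2)^{d/2}$, one finds

$$
\begin{aligned}
k=0:&\quad\mu=-\frac{d(d+2)^3}{(d+4)(d+6)},&&\|G\|_2^2=\frac{(d+2)^2}{4V},\\
k=2:&\quad\mu=\frac{4(d+2)^2}{d+6},&&\|G\|_2^2=\frac{d+4}{d\,V}.
\end{aligned}
$$

In terms of $r:=h\sqrt{d+2}$, the absolute bias is thus at most $\tau_kLr^{4-k}$, and the variance is at most $Cad^2/(nV_dr^{d+2k})$. Choose $r$ such that $\tau_kLr^{4-k}=\varepsilon(1-1/(2d))$. The variance is then at most $\varepsilon^2/(2d)$ once $n\ge Cd^3\Psi_k(\varepsilon,\tau_k)$. ∎

**The Gaussian kernel.** Here $\eta=2$, and all equivalent kernels for $\theta_0$ and $\theta_2$ are given by (3). In Step 2 one finds $R^4=d(d+2)$ for $k=0$ and $R^2=d+2$ for $k=2$.

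The function $K^2$ is $(4\pi)^{-d/2}$ times the density of $\mathcal N(0,I_d/2)$, so $\|G\|_2^2\asymp d^{2-k}(4\pi)^{-d/2}$. By Stirling's formula, $V_d\asymp d^{-1/2}(2\pi e/d)^{d/2}$. Hence the term in parentheses in (8) is of order $d^{3/2}(e/2)^{d/2}$, which gives the additional factor stated in Section 3.3.

### A.4 Auxiliary Results

We use the following result of Heinävaara (2023, Corollary 1.2). *Let $m$ be even, let $u:\mathbb R\to\mathbb R$ be smooth with $u^{(m)}\ge0$, and let $A_0,A_1$ be Hermitian matrices. Then $t\mapsto\operatorname{tr}u(A_0+tA_1)$ is smooth with nonnegative $m$-th derivative.* The next lemma is a direct consequence of the case of $2\times2$ matrices.

**Lemma A.2.** *Let $u\in\mathcal C^\infty(\mathbb R)$ with $|u^{(m)}|\le1$. For $x\in\mathbb R$ and $y$ in a Euclidean space, put*

$$
g(x,y):=\tfrac12\bigl(u(x+\|y\|)+u(x-\|y\|)\bigr).
$$

*Then $g$ is smooth, and at every point,*

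$$
\bigl|D^mg(\,\cdot\,;(\beta,v))\bigr|\le\tfrac12\bigl((\beta+\|v\|)^m+(\beta-\|v\|)^m\bigr).
$$

*In particular, if $u$ is even, then $y\mapsto u(\|y\|)$ is smooth with $|u(\|\cdot\|)|_m\le1$.*

**Proof.** The function $u(x+r)+u(x-r)$ is smooth and even in $r$. By Whitney's theorem on even functions it is a smooth function of $(x,r^2)$, so $g$ is smooth.

Every line in the $y$-space lies in a subspace of dimension at most two, so we may assume that $y\in\mathbb R^2$. The matrix

$$
S(x,y):=\begin{pmatrix}x+y_1&y_2\\y_2&x-y_1\end{pmatrix}
$$

is linear in $(x,y)$ and has eigenvalues $x\pm\|y\|$. Thus $2g=\operatorname{tr}u(S)$. Apply the cited result to the two functions $s^m/m!\pm u(s)$, with $A_0=S(x,y)$ and $A_1=S(\beta,v)$. This yields

$$
\Bigl|\frac{d^m}{dt^m}\operatorname{tr}u(A_0+tA_1)\Bigr|\le\operatorname{tr}A_1^m,
$$

which is the asserted inequality. For the last statement, take $x=\beta=0$. ∎

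**Lemma A.3.** *Under (V) there are a density $f_0$ and a point $y$ with $\|y\|>2\Lambda$ such that $f_0=a/2$ on the closed balls of radius $\Lambda$ around $0$ and $y$, and such that the following holds. If $g\in\mathcal C^m(\mathbb R^d)$ is supported by the first ball, with $|g|\le a/2$ and $|g|_m\le L$, then*

$$
f_g:=f_0+g-g(\cdot-y)\in\mathcal F.
$$

**Proof.** Put $\phi(z):=(a/2)\,\psi(\|z\|/\Lambda)$, with $\psi$ from Section 2.1. Then $|\phi|_m\le L$ by Lemma A.2, and $0<\int\phi\le1/2$ by (V). Choose $\|y\|>2A_m\Lambda$, and let

$$
f_0:=\phi+\phi(\cdot-y)+w\sum_{j=2}^{j_0}\phi(\cdot-jy),
$$

with $j_0\ge2$ and $w\in[0,1]$ such that $\int f_0=1$. The summands have disjoint supports, so $|f_0|_m\le L$.

Clearly $\int f_g=1$ and $0\le f_g\le a$. On the two balls the $m$-th derivatives of $f_0$ vanish, and outside them $f_g=f_0$. Hence $|f_g|_m\le L$. ∎

**Lemma A.4.** *Let $m=4$ and $0<L'<L$, and assume (V). For each $k\in\{0,1,2\}$ there is a density $f_*\le a$ which equals $a/2+L'g_k$ near the origin. If $k\in\{0,2\}$, then $f_*\in\mathcal F$. If $k=1$, there are densities in $\mathcal F$ which agree with $f_*$ outside a fixed compact set and converge to $f_*$ uniformly, together with their gradients.*

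**Proof.** We first check that $|D^4g_k(\cdot\,;v)|\le1$ for unit vectors $v$, in the sense of distributions. For $k\in\{0,2\}$ this is obvious. For $k=1$, apply Lemma A.2 to mollifications of $u(s)=s^3|s|/24$ and pass to the limit. With $p:=v_1^2$, the resulting bound is

$$
\frac78\Bigl(\frac{p^2}4+3p(1-p)+(1-p)^2\Bigr)=\frac78\Bigl(1+p-\frac74p^2\Bigr)\le1.
$$

By polarization, all weak derivatives of $g_k$ of order four are bounded, so $g_k\in\mathcal C^3$. By homogeneity, its derivatives of order $j\le3$ are $O(\|z\|^{4-j})$.

For $0<\delta<1$ put

$$
\zeta(z):=\chi\bigl(1+\delta\log(2\|z\|/\Lambda)\bigr),\qquad\zeta(0):=1.
$$

This function equals $1$ near the origin and vanishes for $\|z\|\ge\Lambda/2$. Its derivatives of order $j\in\{1,\dots,4\}$ are $O(\delta\|z\|^{-j})$. By Leibniz' rule, the fourth directional derivatives of $g:=L'\zeta g_k$ are bounded by $L'(1+O(\delta))$, and hence by $L$ for small $\delta$. Moreover, $|g|\le L\Lambda^4/24\le a/2$.

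Let $f_*:=f_0+g-g(\cdot-y)$. For $k\in\{0,2\}$ the function $g$ is smooth, and Lemma A.3 shows that $f_*\in\mathcal F$. For $k=1$, apply Lemma A.3 to mollifications of $g$. ∎
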